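# Under LWE, Message Passing Is Optimal Near the Threshold of the Compressed Sensing Wire-Tap Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the compressed sensing wire-tap channel, a few extra measurements give the receiver a linear number of secret bits, which he decodes by exhaustive search. We determine what a polynomial-time receiver can do near the recovery threshold. We assume that learning with errors (LWE) is hard in dimension $\lambda$ with modulus $2^{\lambda^c}$ for every $c<1$, which follows from worst-case quantum hardness of lattice problems. The matrix is i.i.d. Gaussian, and the signal has $k\sim\kappa p$ Gaussian nonzero entries at random positions among $p$, for any fixed $\kappa\in(0,1)$. Suppose there are between $k$ and $k+p^{2/3-\epsilon}$ measurements, with noise level between $\exp(-p^{2/3-\epsilon})$ and $1$. We prove that approximate message passing then has the least asymptotic mean square error and support error of all polynomial-time algorithms. Both errors are positive constants, even in the part of this range where exhaustive search finds the support exactly. We also prove that efficient decoding forces the secrecy rate to zero when the eavesdropper lacks at most $p^{2/3-\epsilon}$ of the receiver's measurements. This converse covers encoders that do not depend on the matrix and choose a positive fraction of the support at random.

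## I. INTRODUCTION

In Wyner's wire-tap channel [1], [2], Alice communicates with Bob while an eavesdropper, Eve, observes a second channel. Reeves, Goela, Milosavljevic, and Gastpar [3] studied a version in which the message is carried by the support of a sparse Gaussian vector. They found that the secrecy capacity stays bounded away from zero even if Eve sees all but a vanishing fraction of Bob's linear measurements. Related sparse models are treated in [4]. To use his advantage in [3], Bob tests exponentially many subspaces. This paper asks whether an efficient receiver has any advantage.

The question is tied to the main computational conjecture of compressed sensing. A $k$-sparse signal with continuous amplitudes is determined by slightly more than $k$ measurements [5]. For Gaussian matrices, approximate message passing (AMP) [6] needs a constant factor more, and it is conjectured that no efficient algorithm beats AMP in between [7], [8]. Optimality of AMP is known within restricted classes, such as first-order methods [9] and, in related models, low-degree polynomials [10], [11]. Such evidence is least convincing at very low noise, where lattice reduction does beat AMP for discrete signals [12].

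Reductions from lattice problems apply to all efficient algorithms [13]. For sparse regression, Gupte, Vafa, and Vaikuntanathan [14] obtain hardness for ill-conditioned designs, and for essentially isotropic Gaussian designs when the signal is not identifiable. Vafa and Vaikuntanathan [15] treat the symmetric perceptron when one dimension is a power of the other, and leave proportional dimensions open. Here the dimensions are proportional, the matrix and amplitudes are exactly Gaussian, and the range covered includes identifiable signals. The lower bound also matches AMP exactly. We know of no earlier proof, from a worst-case assumption, that AMP is optimal at linear sparsity where it falls short of the Bayes estimator.

Several of our tools are known. Replacing a random matrix by an indistinguishable "lossy" one is a cryptographic technique [16], [17], and the use of short secrets in it appears in [18]. The passage from uniform to Gaussian matrices by discrete Gaussian sampling is used in [15]. Lemma 2 is a real-valued form of the leftover hash lemma [19]. The constants in Theorem 2 are those of the replica formula [20], [21], and we derive them by an area argument in the style of [22]. The main new step is to hide an LWE instance in the $o(p)$ entries that the channel's own multiplicative noise makes faint, and to show that this protects the whole signal.

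### A. Channel Model

Alice sends $\mathbf X\in\{0,1\}^p$. Bob and Eve receive

$$\mathbf Y_\sigma=A\mathbf S+\sigma\mathbf N,\qquad \mathbf Z=A_e\mathbf S,\qquad\text{where }\mathbf S=W\mathbf X. \tag{1}$$

The matrix $A\in\mathbb R^{m_b\times p}$ has i.i.d. $\mathcal N(0,1)$ entries. It is known to Bob and Eve and fixed across channel uses, and $A_e$ consists of its first $m_e$ rows. The diagonal of the diagonal matrix $W$ and the vector $\mathbf N$ are standard Gaussian and are redrawn at each use.

The model of [3] has $\sigma=0$. Our converses also cover that model when Bob reads $b$ bits after the binary point of each measurement, provided that $2^b\sigma$ is negligible for some allowed $\sigma$. Indeed, $\mathbf Y_0$ and $\mathbf Y_\sigma$ then round to the same vector except with negligible probability.

Call $\mathbf X$ *$\delta$-dithered* if it is obtained from a fixed word $\mathbf u$ by changing $\ell\ge\delta p$ uniformly chosen zeros to ones, and the resulting weight is $k\le(1-\delta)p$. The uniform constant-weight input of [3] is the case $\mathbf u=0$.

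### B. Efficient Decoding

*Efficient* means computable by circuits of polynomial size, possibly randomized. A quantity is *negligible*, written $\mathrm{negl}$, if it decays faster than every inverse polynomial.

Circuits read real inputs rounded to polynomially many bits. We describe reductions in real arithmetic. They use only elementary sampling and linear algebra on Gaussian matrices, so polynomially many guard bits reproduce their rounded outputs up to negligible total variation.

**Assumption LWE($c$).** *Let $q=2^{\lceil\lambda^c\rceil}$, and let $\chi$ be the law of a $\mathcal N(0,\lambda)$ variable rounded to an integer. Let $r$ be polynomially bounded in $\lambda$, let $B$ be uniform on $\mathbb Z_q^{r\times\lambda}$, and let $\mathbf t\sim\chi^\lambda$ and $\mathbf e\sim\chi^r$. No efficient test distinguishes $(B,\,B\mathbf t+\mathbf e\bmod q)$ from a uniform pair with non-negligible advantage.*

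For $0<c<1$, this follows from the worst-case hardness, for quantum circuits, of approximating shortest vector problems within a factor $2^{O(\lambda^c)}$ [23]–[25]. The best known algorithms take time $\exp(\lambda^{1-c+o(1)})$. Since circuits are nonuniform, the negligible bound is uniform over all tests of a given polynomial size.

### C. Outline

Section II-A shows that an efficient receiver cannot use high precision. Section II-B deduces the optimal efficient estimation errors, and Section II-C gives the converse for secrecy. Section II-D describes the range covered. Proofs are in Section III and the Appendix.

### D. Notations

Entropies are in nats, and $H_2$ is the binary entropy function. The set of binary $p$-vectors of weight $k$ is $\mathcal X_k^p$. A subscript $T$ selects the entries or columns indexed by $T$, and $A^+$ is the pseudoinverse. Throughout, we fix constants $c\in(0,1)$, $\delta>0$, $\alpha$ and $\beta$, and require

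$$0<\alpha<\tfrac{2c}{3},\qquad 0<\beta<\tfrac23,\qquad e^{-p^\alpha}\le\sigma\le1. \tag{2}$$

Limits are taken as $p\to\infty$.

## II. MAIN RESULTS

### A. High Precision Cannot Be Used Efficiently

The first result, proved in Section III-A, says that raising the noise to an inverse polynomial level goes unnoticed. This holds even for an observer who is told almost all of the support.

**Theorem 1.** *Assume LWE($c$) and (2). Let $\mathbf X$ be $\delta$-dithered with weight $k$, and let $m_b\le k+p^\beta$. There is a subset $T$ of the support of $\mathbf X$, determined by $(\mathbf X,W)$ and satisfying $\mathbb E|T|\ge k-p^{2/3}$, with the following property. Let $\Lambda=(T,\mathbf S+\mathbf G)$, where $\mathbf G$ is an independent standard Gaussian vector. For every efficient algorithm $\mathcal D$, every efficient function $f$, and every $\tau\in[\sigma,1]$,*

$$\Big|\Pr[\mathcal D(A,\mathbf Y_\sigma,\Lambda)=f(\mathbf X)]-\Pr[\mathcal D(A,\mathbf Y_\tau,\Lambda)=f(\mathbf X)]\Big|\le p^3\tau^2+\mathrm{negl}. \tag{3}$$

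A constant $f$ gives computational indistinguishability. The side information $\Lambda$ lets a test measure the accuracy of an estimator, which is how (3) leads to sharp bounds on approximate recovery.

### B. Optimality of Message Passing

Let $X_0\sim\mathrm{Bernoulli}(\kappa)$ and $W_0,G_0\sim\mathcal N(0,1)$ be independent. Put $S_0=W_0X_0$ and $R_s=\sqrt s\,S_0+G_0$. Define

$$\mathsf M(s)=\mathbb E\,\mathrm{Var}(S_0|R_s),\qquad \mathsf H(s)=H(X_0|R_s),$$

and let $\mathsf P(s)$ be the least error probability in guessing $X_0$ from $R_s$. Lemma 4 shows that the equation

$$s\,\mathsf M(s)=\kappa \tag{4}$$

has a unique solution $s_*\in(0,\infty)$. The next result is proved in Section III-B.

**Theorem 2.** *Let $\mathbf X$ be uniform on $\mathcal X_k^p$, where $k/p\to\kappa\in(0,1)$. Suppose that (2) holds and $k\le m_b\le k+p^\beta$.*

*(a) Under LWE($c$), all efficient estimators based on $(A,\mathbf Y_\sigma)$ satisfy*

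$$\liminf\frac1p\,\mathbb E\|\hat{\mathbf S}-\mathbf S\|^2\ge\frac{\kappa}{s_*},\qquad \liminf\frac1p\sum_{i=1}^p\Pr[\hat X_i\ne X_i]\ge\mathsf P(s_*). \tag{5}$$

*(b) For each $\epsilon>0$, a fixed number of AMP iterations comes within $\epsilon$ of both bounds. This remains true for Eve whenever $m_e/p\to\kappa$.*

*(c) If $(m_b-k)\ln(1/\sigma)\ge p$, exhaustive search recovers $\mathbf X$ with negligible error probability and estimates $\mathbf S$ with vanishing mean square error.*

Both constants in (5) are positive. In the setting of (c), Bob's measurements determine the support, yet in polynomial time he estimates it no better than an eavesdropper with $k$ measurements.

### C. Secrecy with an Efficient Receiver

First consider unrestricted decoding. In the setting of Theorem 2(c) with $m_e\le k$, Fano's inequality and Lemmas 3 and 4 give $H(\mathbf X|A,\mathbf Y_\sigma)\to0$ and

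$$\liminf\frac1pH(\mathbf X|A,\mathbf Z)\ge H_*:=\mathsf H(s_*)-\frac\kappa2\ln\Big(1+\frac1{s_*}\Big)>0. \tag{6}$$

By [2], the expected normalized secrecy capacity is then at least $H_*-o(1)$. Thus the phenomenon found in [3] survives the noise in (2).

A *$\delta$-dithered scheme* of block length $n$ is defined as follows. Alice draws words $\mathbf u_1,\dots,\mathbf u_n$ and a circuit $f$ from any joint distribution that does not depend on $A$. The size of $f$ is bounded by a fixed polynomial in $p$. She sends independently $\delta$-dithered versions $\mathbf X_1,\dots,\mathbf X_n$ of the words, whose weights may vary. The message is $M=f(\mathbf X^n)\in\{0,1\}^{np}$.

Taking $\mathbf u_t=0$ gives binning or hashing of the uniform inputs of [3]. Taking $f$ to be a random constant gives an arbitrary code, of any encoding complexity, followed by a small amount of artificial noise. The following converse is proved in Section III-C.

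**Theorem 3.** *Assume LWE($c$) and (2). Let $m_b-m_e\le p^\beta$, and let $n$ be polynomially bounded in $p$. If a $\delta$-dithered scheme has an efficient decoder with vanishing error probability, then*

$$H(M|A,\mathbf Z^n)=o(np). \tag{7}$$

*In particular, if $I(M;\mathbf Z^n|A)=o(np)$, then the rate $H(M)/(np)$ tends to zero.*

Efficiency is essential here. In the setting of (6) with $m_e=k$, the message $M=\mathbf X^n$ is decodable by exhaustive search and has equivocation at least $np(H_*-o(1))$.

### D. Range of the Results

The hard range and the range of exact recovery overlap as soon as $c>1/2$. For example, take $c=0.8$, $m_e=k$, $m_b=k+\lfloor p^{0.6}\rfloor$ and $\sigma=e^{-\sqrt p}$. Then all three theorems apply, including Theorem 2(c).

The exponent $2/3$ comes from a count. The positions of $p^\gamma$ faint entries carry $(1-\gamma)\ln p$ nats each. The same number of lossy measurements reveal $\frac\gamma2\ln p$ nats each. The first quantity is larger exactly when $\gamma<2/3$.

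## III. PROOFS

### A. Proof of Theorem 1

Choose $\gamma\in(1/2,2/3)$ with $\gamma>\beta$ and $c\gamma>\alpha$. Put

$$\eta=p^{\gamma-1},\qquad \mu=\eta/\ln p,\qquad \lambda=\lfloor p^\gamma/\ln p\rfloor .$$

For large $p$, the LWE modulus satisfies $q\ge p^3/\sigma$. Define the set of *faint* entries

$$J=\{i:\ X_i=1,\ u_i=0,\ \eta\le|W_i|\le2\eta\},$$

and let $T$ be the rest of the support. The size $j=|J|=k-|T|$ is binomial with parameters $\ell$ and $\theta=\Pr[\eta\le|W_1|\le2\eta]\in[\eta/2,\eta]$. Hence $\mathbb Ej\le p^\gamma$ and, except with negligible probability,

$$\tfrac\delta4p^\gamma\le j\le2p^\gamma. \tag{8}$$

For $i\in J$ set $g_i=W_i$. For $i$ outside the support, draw $g_i$ independently from $\mathcal N(0,1)$ conditioned on $\eta\le|g_i|\le2\eta$. Then

$$S_i=g_i\mathbf 1\{i\in J\}\qquad(i\notin T). \tag{9}$$

Given $T$, the variables $J$, $\mathbf g$ and $W_T$ are independent, and $J$ is a uniform $j$-subset of $T^c$. The conditional density of $W_T$ is at most $(1-\theta)^{-p}\le e^{2p^\gamma}$ times the standard Gaussian density.

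**Lemma 1.** *Let $m=k+\lfloor p^\beta\rfloor$, and let $A$ be an independent $m\times p$ Gaussian matrix. There are a random matrix $\tilde A\in\mathbb R^{m\times p}$ and an event $\mathcal G$ of probability $1-\mathrm{negl}$, on which $\|\mathbf S\|\le2\sqrt p$, such that:*

*(a) Efficient tests distinguish $(\tilde A,\mathbf X,\mathbf S,\Lambda)$ from $(A,\mathbf X,\mathbf S,\Lambda)$ only with negligible advantage.*

*(b) With $V=(\tilde A,\ \tilde A\mathbf S+\sigma\mathbf N,\ \Lambda,\ \mathbf g)$, every estimator $\hat J$, efficient or not, satisfies $\Pr[\hat J(V)=J,\ \mathcal G]\le e^{-p^\gamma}$ for large $p$.*

*Proof:* **Construction.** Let $r=m-|T|=j+\lfloor p^\beta\rfloor$. The columns of $\tilde A$ indexed by $T$ form a standard Gaussian matrix $A_T$. Let $Q\in\mathbb R^{m\times r}$ have orthonormal columns spanning the orthogonal complement of the range of $A_T$.

Let $F$ be a matrix over $\{0,\dots,q-1\}$ with $r$ rows and with columns indexed by $T^c$. Let $\Xi$ have the same shape and i.i.d. entries uniform on $[0,1)$. For $i\notin T$, draw $\mathbf z_i\in\mathbb R^r$ with independent entries, where $z_{li}$ has law $\mathcal N(0,g_i^2/\mu^2)$ conditioned on having fractional part $(F_{li}+\Xi_{li})/q$. This is a discrete Gaussian on a translate of $\mathbb Z$. With fresh $\mathbf a_i'\sim\mathcal N(0,I_m)$, define the remaining columns by

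$$\tilde{\mathbf a}_i=(I-QQ^T)\mathbf a_i'+\frac{\mu}{g_i}Q\mathbf z_i. \tag{10}$$

Suppose first that $F$ is uniform, so that the fractional parts are uniform. By Poisson summation, the fractional part of a Gaussian with standard deviation $|g_i|/\mu\ge\ln p$ has density $1+O(e^{-2\pi^2\ln^2p})$. Hence, up to negligible total variation, the vectors $\mu\mathbf z_i/g_i$ are independent standard Gaussians. The resulting matrix is then i.i.d. Gaussian and independent of $(\mathbf X,\mathbf S,\Lambda)$.

To define $\tilde A$, take instead $F=BC+E\bmod q$. Here $B$ is uniform on $\{0,\dots,q-1\}^{r\times\lambda}$, and $C$ and $E$ have i.i.d. entries with law $\chi$. Applying LWE($c$) to one column at a time shows that this $F$ is indistinguishable from uniform. The construction is efficient, so (a) follows.

**Form of the observation.** Summing over the faint columns gives

$$\sum_{i\in J}\mathbf z_i=\zeta+\mathbf e,\qquad \mathbf e=\frac1q\sum_{i\in J}(E_i+\Xi_i),\qquad \zeta\in\frac{B\mathbf t}q+\mathbb Z^r,\qquad \mathbf t=\sum_{i\in J}C_i. \tag{11}$$

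Let $\Delta=A_T^+\sum_{i\in J}g_i\mathbf a_i'$. By (9) and (10),

$$\tilde A\mathbf S+\sigma\mathbf N=A_T(W_T+\Delta)+\mu Q\zeta+\sigma Q\Big(Q^T\mathbf N+\frac{\mu\mathbf e}\sigma\Big)+\sigma(I-QQ^T)\mathbf N. \tag{12}$$

Let $\Omega$ consist of $T$, $\mathbf g$, $(I-QQ^T)\mathbf N$ and all variables drawn in the construction. Put

$$\xi=(W_T,\ \mathbf G_T,\ \mathbf G_{T^c},\ Q^T\mathbf N),\qquad \mathbf w=(\Delta,\ -\Delta,\ \mathbf S_{T^c},\ \mu\mathbf e/\sigma).$$

By (12), $V$ is a function of $(\Omega,\zeta,\xi+\mathbf w)$. Both $\zeta$ and $\mathbf w$ are functions of $(\Omega,J)$.

The construction used only $T$, $\mathbf g$ and fresh randomness. So, given $\Omega$, the set $J$ is still uniform and is independent of $\xi$. The density of $\xi$ is at most $e^{2p^\gamma}\varphi$, where $\varphi$ is the standard Gaussian density.

**The event $\mathcal G$.** Besides (8) and $\|\mathbf S\|\le2\sqrt p$, we impose four conditions, each of which fails with negligible probability.

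1. All entries of $C$ and $E$ are at most $p$ in magnitude. Then $\|\mathbf t\|_\infty\le p^2$ and $\|\mathbf e\|\le p^3/q\le\sigma$.

2. $\|\sum_{i\in J}\mathbf z_i\|_\infty\le\sqrt j\ln^2p$. For uniform $F$ this is a Gaussian tail bound, since each coordinate has variance at most $4j\ln^2p$. The condition can be tested efficiently while running the construction, so it also holds for $F=BC+E$.

3. The least singular value of $A_T$ is at least $r/(4\sqrt p)$, and $\|\sum_{i\in J}g_i\mathbf a_i'\|^2\le8\eta^2jp$. The second inequality is a chi-square bound. For the first, the least singular value is at least $\sqrt m-\sqrt{|T|}-x$ with probability at least $1-e^{-x^2/2}$ [26]. Take $x=r/(4\sqrt p)$ and use (8) and $\gamma>1/2$.

Conditions 1 and 3 give $\|\Delta\|^2\le128p^{2\gamma}/j$. Hence $\|\mathbf w\|^2\le K_1p^\gamma$ for a constant $K_1$ depending only on $\delta$.

4. $\langle\xi,\mathbf w\rangle\le K_2p^\gamma$. Given the bound on $\|\mathbf w\|$, this fails with probability at most $\exp(2p^\gamma-K_2^2p^\gamma/(2K_1))$. This is negligible for a large constant $K_2$.

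**Counting.** By (11) and conditions 1 and 2, on $\mathcal G$ the vector $\zeta$ belongs to a set $\mathcal Z$, determined by $\Omega$, with

$$|\mathcal Z|\le(2p^2+1)^\lambda\big(2\sqrt j\ln^2p+3\big)^r=\exp\big((\tfrac\gamma2+o(1))\,j\ln p\big). \tag{13}$$

We have $\varphi(\xi)=\varphi(\xi+\mathbf w)\exp(\langle\xi,\mathbf w\rangle+\|\mathbf w\|^2/2)$. Thus, given $(\Omega,J)$, the density of $\xi+\mathbf w$ restricted to $\mathcal G$ is at most $e^{O(p^\gamma)}\varphi$. This bound does not depend on $J$.

For fixed values of $\Omega$ and $\xi+\mathbf w$, the estimator outputs at most $|\mathcal Z|$ different sets as $\zeta$ ranges over $\mathcal Z$. Summing over $J$ and integrating against $\varphi$ gives

$$\Pr[\hat J=J,\ \mathcal G\mid\Omega]\le\frac{e^{O(p^\gamma)}|\mathcal Z|}{\binom{p-|T|}{j}}\le\exp\Big(-\big(1-\tfrac{3\gamma}2-o(1)\big)\,j\ln p\Big),$$

where we used $\binom{p-|T|}j\ge(\delta p/j)^j$. Since $\gamma<2/3$, part (b) follows from (8). ∎

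The next lemma, proved in Appendix A, shows that this uncertainty about $J$ hides the fine digits of one additional measurement.

**Lemma 2.** *In the setting of Lemma 1, let $M=f(\mathbf X)$. Let $y_\nu=\langle\mathbf a,\mathbf S\rangle+\nu N_0$, where $\mathbf a\sim\mathcal N(0,I_p)$ and $N_0\sim\mathcal N(0,1)$ are fresh. For every randomized function $\psi$, efficient or not, and every $\tau\in[\sigma,1]$,*

$$\big|\Pr[\psi(V,\mathbf a,y_\sigma)=M]-\Pr[\psi(V,\mathbf a,y_\tau)=M]\big|\le p^2\tau^2+\mathrm{negl}.$$

Let $P_l$ be the probability that $\mathcal D$ outputs $f(\mathbf X)$ when the first $l$ measurements have noise level $\tau$ and the others have noise level $\sigma$.

To compare $P_{l-1}$ with $P_l$, keep row $l$ of $A$ as a fresh Gaussian vector $\mathbf a$. Replace the other rows by the first $m_b-1$ rows of $\tilde A$. Both experiments, including the comparison with $f(\mathbf X)$, can be run efficiently from the matrix and $(\mathbf X,\mathbf S,\Lambda)$. By Lemma 1(a), the replacement changes each probability negligibly.

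After the replacement, every input to $\mathcal D$ other than row $l$ and its measurement can be generated from $V$, adding independent noise where necessary. Lemma 2 gives $|P_l-P_{l-1}|\le p^2\tau^2+\mathrm{negl}$, uniformly in $l$. Summing over the $m_b\le p$ rows proves Theorem 1.

### B. Proof of Theorem 2

Let $\mathcal Y$ consist of $A$, the first $k$ measurements without noise, and the remaining $m_b-k$ measurements at noise level $p^{-2}$. The following bounds are unconditional and are proved in Appendix B.

**Lemma 3.** *We have $\liminf\frac1pH(\mathbf X|\mathcal Y)\ge H_*$. Every estimator based on $\mathcal Y$, efficient or not, satisfies (5).*

*Part (a).* If $\sigma\ge p^{-2}$, then $\mathbf Y_\sigma$ can be simulated from $\mathcal Y$, and Lemma 3 applies. Otherwise put $\tau=p^{-2}$. Lemma 3 then applies to the given estimators when they are run on $\mathbf Y_\tau$. It remains to show that their errors on $\mathbf Y_\sigma$ and $\mathbf Y_\tau$ differ by $o(1)$.

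Project $\hat{\mathbf S}$ onto the ball of radius $2\sqrt p$. This increases its mean square error by at most $o(1)$. The statistic

$$\Theta=\frac1p\big(\|\hat{\mathbf S}\|^2-2\langle\hat{\mathbf S},\mathbf S+\mathbf G\rangle\big)$$

is efficiently computable using $\Lambda$. At either noise level,

$$\mathbb E\Theta=\frac1p\mathbb E\|\hat{\mathbf S}-\mathbf S\|^2-\frac kp .$$

We have $|\Theta|\le16$ whenever $\|\mathbf S+\mathbf G\|\le3\sqrt p$, so clipping $\Theta$ to $[-16,16]$ changes its mean negligibly. Apply Theorem 1 with $f\equiv1$ to the test that outputs $1$ with probability $(16+\Theta)/32$, after clipping. The two normalized errors differ by $O(1/p)$.

For the support, use the test that picks a uniform index $i$ and outputs $1$ if $\hat X_i\ne\mathbf 1\{i\in T\}$. Its acceptance probability is within $p^{-1/3}$ of the support error rate. Theorem 1 again gives the claim.

*Part (b).* Apply Lemma 5 with $\rho=\kappa$ and no side information. Use the scalar Bayes estimators on each coordinate of its output, and let $s\uparrow s_*$.

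*Part (c).* Put $d=m_b-k$. Choose the $k$ columns whose span is nearest to $\mathbf Y_\sigma$. Except with negligible probability, $\|\mathbf N\|\le p$ and $\min_i|W_i|\ge e^{-\ln^2p}$. The true span is then within distance $\sigma p$.

For any other set of $k$ columns, condition on those columns and on $\mathbf S$. The projection of $\mathbf Y_\sigma$ onto their orthogonal complement is $\mathcal N(0,vI_d)$ with $v\ge\min_iW_i^2$. The union bound shows that the error probability is at most

$$2^p\big(\sigma p\,e^{\ln^2p}\big)^d+\mathrm{negl}\le2^pe^{-p+o(p)}+\mathrm{negl}=\mathrm{negl}.$$

Least squares on the true support has expected squared error $\sigma^2k/(d-1)\to0$. Projection onto the ball of radius $2\sqrt p$ makes the contribution of decoding errors negligible. This proves Theorem 2.

### C. Proof of Theorem 3

Let $k_t$ be the weight of $\mathbf X_t$, and let $\tau=\max(\sigma,p^{-2}/n)$. Define $\mathbf Y_t^*$ as Bob's output with noise level $\tau$ if $k_t\ge m_e$, and with noise level $\sigma$ otherwise.

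We first show that the decoder also succeeds on $\mathbf Y^{*n}$. There is nothing to prove if $\tau=\sigma$. Otherwise, condition on Alice's words and on $f$, and change one channel use at a time. When changing use $t$, also condition on the signals and noises of all other uses. These are independent of $(A,\mathbf S_t)$ and can be built into the circuits.

A use is changed only if $k_t\ge m_e$, and then $m_b\le k_t+p^\beta$. So Theorem 1 applies, and the total change in success probability is at most $np^3\tau^2+\mathrm{negl}=o(1)$. Fano's inequality gives $H(M|A,\mathbf Y^{*n})=o(np)$.

Given $A$, the channel from $\mathbf S^n$ to $\mathbf Y^{*n}$ is memoryless. Therefore

$$H(M|A,\mathbf Z^n)\le I(M;\mathbf Y^{*n}|A,\mathbf Z^n)+o(np)\le\sum_{t=1}^nI(\mathbf S_t;\mathbf Y_t^*|A,\mathbf Z_t)+o(np). \tag{14}$$

Almost surely, a set of fewer than $m_e$ columns of $A_e$ has $\mathbf Z_t$ in its span exactly when it contains the support of $\mathbf X_t$. Thus $(A,\mathbf Z_t)$ determines whether $k_t<m_e$. When it is, $(A,\mathbf Z_t)$ also determines $\mathbf S_t$, so this case contributes nothing to (14).

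When $k_t\ge m_e$, the first $m_e$ coordinates of $\mathbf Y_t^*$ are $\mathbf Z_t$ plus independent noise. Each remaining coordinate contributes at most $\frac12\ln(1+p/\tau^2)=O(\ln p)$. The sum in (14) is therefore $O(np^\beta\ln p)=o(np)$, which proves Theorem 3.

## IV. CONCLUSION

Under LWE and within the range (2), the extra measurements that give Bob his secrecy advantage do not lower his asymptotic error in polynomial time. His best errors are those of AMP, and dithered schemes give him no secrecy rate.

Three cases remain open. The first is a linear excess of measurements, $m_b=(1+\epsilon)k$. The second is precision beyond (2), which a single extra measurement would need in order to be useful. The third is a converse for encoders that depend on $A$ or use no dither.

## APPENDIX

### A. Proof of Lemma 2

Condition on $\mathcal G$, which changes all probabilities negligibly. Then $\|\mathbf S\|\le2\sqrt p$, and $J$ can be guessed from $V$ with probability at most $\epsilon=2e^{-p^\gamma}$. Since $\alpha<\gamma$, the ratio $\sqrt\epsilon/\sigma$ is negligible. So is $\Pr[|y_\nu|>p]$ for $\nu\le1$.

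Call a value of $M$ *heavy* if its probability given $V$ is at least $\sqrt\epsilon$. For any other value and any $\nu\ge\sigma$, the joint density of $(M,y_\nu)$ given $(V,\mathbf a)$ is at most $\sqrt\epsilon/\sigma$. Integrating over $|y_\nu|\le p$ shows that

$$\Pr[\psi(V,\mathbf a,y_\nu)=M,\ M\text{ not heavy}]=\mathrm{negl}.$$

Let $M'=M$ if $M$ is heavy, and let $M'$ be a new symbol otherwise. It now suffices to bound the total variation distance between $(V,M',\mathbf a,y_\sigma)$ and $(V,M',\mathbf a,y_\tau)$.

Given $V$, the variable $M'$ takes at most $1+\epsilon^{-1/2}$ values. Hence $J$ can be guessed from $(V,M')$ with probability at most $2\sqrt\epsilon$. Let $(J',\mathbf S')$ be a conditionally independent copy of $(J,\mathbf S)$ given $(V,M')$. Then $\Pr[J'=J]\le2\sqrt\epsilon$. Since $V$ contains $T$ and $\mathbf g$, equation (9) gives $\|\mathbf S-\mathbf S'\|\ge\eta$ whenever $J'\ne J$.

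The characteristic function $\phi$ of $\langle\mathbf a,\mathbf S\rangle$ given $(V,M',\mathbf a)$ therefore satisfies

$$\mathbb E|\phi(\omega)|^2=\mathbb E\,e^{-\omega^2\|\mathbf S-\mathbf S'\|^2/2}\le2\sqrt\epsilon+e^{-\omega^2\eta^2/2}.$$

Let $\varrho_\nu$ be the corresponding conditional density of $y_\nu$. By Plancherel's theorem,

$$\mathbb E\|\varrho_\sigma-\varrho_\tau\|_2^2\le\frac1{2\pi}\int\Big(2\sqrt\epsilon\,e^{-\sigma^2\omega^2}+\frac{\tau^4\omega^4}4e^{-\omega^2\eta^2/2}\Big)d\omega\le\frac{\sqrt\epsilon}\sigma+\frac{\tau^4}{\eta^5}.$$

The Cauchy–Schwarz inequality on $[-p,p]$ bounds the total variation distance by $\sqrt p\,\tau^2\eta^{-5/2}+\mathrm{negl}$. Since $\eta\ge p^{-1/2}$, the lemma follows. ∎

### B. Proof of Lemma 3

We use the functions $s_1,s_2,s_3$ of Lemma 4 and the AMP guarantee of Lemma 5.

*Equivocation.* Let $\mathbf Z_k$ be the first $k$ noiseless measurements. The other measurements in $\mathcal Y$ contribute at most $\frac12p^\beta\ln(1+p^5)=o(p)$ nats of information about $\mathbf X$.

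Let $D_l$ be the minimum mean square error (MMSE) per coordinate of $\mathbf S$ from $l$ noiseless measurements. The chain rule and the Gaussian maximum entropy bound give

$$h(\mathbf Z_k|A)\le\frac12\sum_{l=0}^{k-1}\ln(2\pi e\,pD_l).$$

The squared determinant of a $k\times k$ Gaussian matrix is a product of independent chi-square variables with $1,\dots,k$ degrees of freedom. Hence

$$h(\mathbf Z_k|A,\mathbf X)=\frac k2\ln(2\pi k)+o(p).$$

By Lemma 5, $\limsup D_{\lfloor\rho p\rfloor}\le\rho/s_1(\rho)$ for $0<\rho<\kappa$. Also $D_l\le k/p$. The reverse Fatou lemma yields

$$\limsup\frac1pI(\mathbf X;\mathcal Y)\le\frac12\int_0^\kappa\ln\frac{e\rho}{\kappa s_1(\rho)}\,d\rho=-\frac12\int_0^\kappa\ln s_1(\rho)\,d\rho .$$

By (16), the right side is $H_2(\kappa)-H_*$. This proves the first assertion.

*Mean square error.* Let $\mathbf L^t=\sqrt t\,\mathbf S+\mathbf G'$ be an independent Gaussian side channel. Let $D(t)\le1$ be the MMSE per coordinate given $(\mathcal Y,\mathbf L^t)$. It is nonincreasing in $t$, and Lemma 5 gives $\limsup D(t)\le\mathsf M(s_3(t))$. By the I-MMSE relation [27], for fixed $b>0$,

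$$\frac12\int_0^bD(t)\,dt=\frac1pI(\mathbf S;\mathbf L^b|\mathcal Y)\ge\frac{H(\mathbf X|\mathcal Y)-H(\mathbf X|\mathbf L^b)}p\ge H_*-\mathsf H(b)-o(1).$$

Fix $0<a<b$. Subtract the integral over $[a,b]$ and use (16) to obtain

$$\liminf\frac a2D(0)\ge\frac12\int_0^a\mathsf M(s_3(t))\,dt-\mathsf H(b).$$

Letting $b\to\infty$ and then $a\to0$ gives $\liminf D(0)\ge\mathsf M(s_*)=\kappa/s_*$.

*Support error.* Now let $\mathbf L^t$ reveal each $X_i$ independently with probability $t$. Put

$$\Phi(t)=\frac1p\sum_iH(X_i|\mathcal Y,\mathbf L^t_{-i}).$$

This function is bounded and nonincreasing. Differentiating $H(\mathbf X|\mathcal Y,\mathbf L^t)$ in $t$ gives $\int_0^1\Phi=H(\mathbf X|\mathcal Y)/p$.

We also have $(1-t)\Phi(t)=\frac1p\sum_iH(X_i|\mathcal Y,\mathbf L^t)$. Conditional entropy is at most the expected logarithmic loss of any predictor. Use the scalar posterior evaluated at the AMP output, clipped away from $0$ and $1$. As the clipping is removed, Lemma 5 gives $\limsup\Phi(t)\le\mathsf H(s_2(t))$. By (16), for each $a\in(0,1)$,

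$$\liminf a\,\Phi(0)\ge H_*-\int_a^1\mathsf H(s_2(t))\,dt=\int_0^a\mathsf H(s_2(t))\,dt .$$

Thus $\liminf\Phi(0)\ge\mathsf H(s_*)$.

Let $\pi_i=\Pr[X_i=1|\mathcal Y]$ and fix $\epsilon>0$. Lemma 5 without side information provides clipped predictors $\hat\pi_i$ with two properties. Their limiting average logarithmic loss is at most $\mathsf H(s_*)+\epsilon$. The limiting average of $\mathbb E\min(\hat\pi_i,1-\hat\pi_i)$ is at least $\mathsf P(s_*)-\epsilon$.

The excess of this loss over $\Phi(0)$ is the average divergence of $\mathrm{Bernoulli}(\pi_i)$ from $\mathrm{Bernoulli}(\hat\pi_i)$. Pinsker's inequality gives $\limsup\frac1p\sum_i\mathbb E|\pi_i-\hat\pi_i|\le\sqrt\epsilon$. So the Bayes error rate satisfies

$$\liminf\frac1p\sum_i\mathbb E\min(\pi_i,1-\pi_i)\ge\mathsf P(s_*)-\epsilon-\sqrt\epsilon .$$

Let $\epsilon\to0$. ∎

### C. Technical Lemmas

**Lemma 4.** *Each of the equations*

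$$\begin{aligned}
s\,\mathsf M(s)&=\rho &&(0<\rho\le\kappa),\\
s\Big[(1-t)\mathsf M(s)+\frac{t\kappa}{1+s}\Big]&=\kappa &&(0\le t<1),\\
(s-t)\,\mathsf M(s)&=\kappa &&(t\ge0)
\end{aligned} \tag{15}$$

*has a unique positive solution. These solutions, denoted $s_1(\rho)$, $s_2(t)$ and $s_3(t)$, are continuous, and $s_1(\kappa)=s_2(0)=s_3(0)=s_*$. Moreover $H_*>0$ and*

$$H_*=H_2(\kappa)+\frac12\int_0^\kappa\ln s_1(\rho)\,d\rho=\int_0^1\mathsf H(s_2(t))\,dt=\frac12\int_0^\infty\mathsf M(s_3(t))\,dt. \tag{16}$$

*Proof:* Decomposing the posterior variance according to $X_0$ gives

$$\mathsf M(s)=\frac\kappa{1+s}\Big(1+\frac{\Psi(s)}s\Big),$$

where

$$\Psi(s)=\frac1{\sqrt{2\pi}}\int\frac{y^2\,dy}{\frac{(1+s)^{3/2}}{s^2}\,e^{y^2/(2+2s)}+\frac\kappa{1-\kappa}\,\frac{1+s}{s^2}\,e^{y^2/2}}.$$

Both terms of the denominator decrease strictly in $s$, from infinity to zero. So $\Psi$ increases strictly and smoothly from $0$ to $\infty$. Dominated convergence gives $\Psi(s)/s\to0$ as $s\to\infty$.

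The three equations (15) become

$$\frac\rho\kappa=1-\frac{1-\Psi}{1+s},\qquad t=1-\frac1\Psi,\qquad t=\frac{s(\Psi-1)}{s+\Psi}. \tag{17}$$

Define $s_*$ by $\Psi(s_*)=1$. The first right side increases from $0$ to $1$ on $[0,s_*]$ and exceeds $1$ afterwards. The other two are negative on $(0,s_*)$. On $[s_*,\infty)$ they increase strictly from $0$ to $1$ and from $0$ to $\infty$, respectively. This proves uniqueness and continuity.

By the I-MMSE relation,

$$\mathsf H'(s)=-\frac12\Big(\mathsf M(s)-\frac\kappa{1+s}\Big)=-\frac{\kappa\Psi(s)}{2s(1+s)}, \tag{18}$$

with $\mathsf H(0)=H_2(\kappa)$ and $\mathsf H(\infty)=0$. Therefore

$$H_*=\int_{s_*}^\infty\frac{\kappa(\Psi(s)-1)}{2s(1+s)}\,ds>0. \tag{19}$$

For the first identity in (16), integration by parts gives $\int_0^\kappa\ln s_1\,d\rho=\kappa\ln s_*-\int_0^{s_*}\mathsf M\,ds$. Now apply (18).

For the second, integration by parts gives $\int_0^1\mathsf H(s_2)\,dt=-\int_{s_*}^\infty(1-1/\Psi)\,\mathsf H'\,ds$. This equals (19).

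For the third, consider $\Gamma(s,t)=\mathsf H(s)-\frac\kappa2\ln\frac{1+s}{s-t}$ along the third curve in (17). On that curve $\partial_s\Gamma=0$ and $\partial_t\Gamma=-\mathsf M(s)/2$. Its value there is $\mathsf H(s)-\frac\kappa2\ln(1+\Psi/s)$, which equals $H_*$ at $t=0$ and tends to $0$ as $t\to\infty$. ∎

**Lemma 5** (state evolution [28], [29]). *Let $\mathbf X$ be uniform on $\mathcal X_k^p$ with $k/p\to\kappa$. Suppose $m$ Gaussian measurements with noise level at most $1$ are available, where $m/p\to\rho>0$. Let $\mathbf L$ be empty or one of the two side channels of Appendix B, with scalar version $L_0$. Let $\bar s$ be the smallest positive solution of*

$$s\,\mathbb E\,\mathrm{Var}(S_0|L_0,R_s)=\rho .$$

*For every $0<s<\bar s$, a fixed number of AMP iterations produces $\mathbf R\in\mathbb R^p$ such that the empirical law of $(X_i,S_i,L_i,R_i)$ converges in probability, weakly and with second moments, to the law of $(X_0,S_0,L_0,R_s)$.*

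To obtain this form from the cited theorems, raise the noise variance to $\epsilon p$ and use posterior mean denoisers. These are Lipschitz because the scalar posterior variance is bounded. The signal-to-noise ratio then follows the recursion

$$s\mapsto\frac{\rho}{\epsilon+\mathbb E\,\mathrm{Var}(S_0|L_0,R_s)},$$

starting from $0$. For small $\epsilon$, it passes any given $s<\bar s$ in finitely many steps, and adding noise lowers it to exactly $s$. Projecting estimates onto the ball of radius $2\sqrt p$ turns convergence of normalized squared errors in probability into convergence in mean.

Without side information and for $\rho\le\kappa$, we have $\bar s=s_1(\rho)$. At $\rho=\kappa$, the revealing side channel gives $\bar s=s_2(t)$, and the Gaussian side channel gives $\bar s+t=s_3(t)$.

## REFERENCES

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

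[3] G. Reeves, N. Goela, N. Milosavljevic, and M. Gastpar, "A compressed sensing wire-tap channel," arXiv:1105.2621.

[4] W. Huleihel, N. Merhav, and S. Shamai, "On compressive sensing in coding problems: A rigorous approach," arXiv:1403.5874.

[5] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," arXiv:1111.6822.

[6] D. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *PNAS*, 2009.

[7] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Probabilistic reconstruction in compressed sensing: Algorithms, phase diagrams, and threshold achieving matrices," arXiv:1206.3953.

[8] D. Gamarnik, C. Moore, and L. Zdeborová, "Disordered systems insights on computational hardness," arXiv:2210.08312.

[9] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[10] A. Montanari and A. S. Wein, "Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation," preprint, 2022.

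[11] D. Fu, C. Jones, Y. Sohn, and A. S. Wein, "Degree-$o(n)$ optimality of approximate message passing," arXiv:2611.35830.

[12] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," *NeurIPS*, 2018.

[13] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *STOC*, 2021.

[14] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," arXiv:2402.14645.

[15] N. Vafa and V. Vaikuntanathan, "Symmetric perceptrons, number partitioning and lattices," arXiv:2501.16517.

[16] S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan, "Robustness of the learning with errors assumption," *ICS*, 2010.

[17] D. Micciancio and C. Peikert, "Hardness of SIS and LWE with small parameters," *CRYPTO*, 2013.

[18] Z. Brakerski and N. Döttling, "Hardness of LWE on general entropic distributions," *EUROCRYPT*, 2020.

[19] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

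[20] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524.

[21] J. Barbier, M. Dia, N. Macris, and F. Krzakala, "The mutual information in random linear estimation," arXiv:1607.02335.

[22] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

[23] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[24] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of Ring-LWE for any ring and modulus," *STOC*, 2017.

[25] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, "Fast cryptographic primitives and circular-secure encryption based on hard learning problems," *CRYPTO*, 2009.

[26] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

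[27] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[28] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[29] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Information and Inference*, 2020.
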